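\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Parisi Formula for the Value of Random Polynomial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Random polynomial games serve as test instances for algorithms that compute mixed equilibria, but little is known about them in high dimension. We solve zero-sum games on two spheres with a Gaussian polynomial utility of any fixed degree, as the dimensions tend to infinity. The utility need not be concave or convex in either variable. We assume only a convexity property of its covariance, which all Kostlan ensembles have. Our main result expresses the limiting value as the saddle value of an explicit function of two real variables, built from the Parisi functional of spin glass theory. We also show that two independent draws from an optimal strategy have an asymptotically deterministic inner product, and we find the exact threshold beyond which randomization is necessary. Finally, we separate zero-sum from general-sum games. In the former, a dimension-free number of best responses yields an approximate equilibrium. In an explicit ensemble of quartic general-sum games, every strategy generation method, including the multiple oracle algorithm, needs a number of iterations at least linear in the dimension.
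\end{abstract}

\section{Introduction}
A polynomial game is a continuous game with polynomial utility functions. Its mixed equilibria can be approximated by semidefinite programming in the zero-sum case \cite{Parrilo,Laraki}, or by generating best responses to the equilibria of finite subgames \cite{Adam,KV}. Kroupa and Votroubek \cite{KV} proved that the second approach, their multiple oracle algorithm, finds an approximate equilibrium of every continuous game. They ran it on random polynomial games with strategy spaces of dimension one and two, and observed small supports. They left two tasks open: to treat strategy spaces of high dimension, and to generate polynomial games that are difficult for the algorithm. Both lead to the question of what the equilibria of a large random polynomial game look like. There are three obstacles.
\begin{itemize}
\item Already a best response to a fixed strategy is a ground state of a spin glass, a function that can have exponentially many local maxima.
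\item The pure max-min and min-max may differ, so one has to optimize over measures.
\item The bound on supports in \cite{Stein} grows polynomially with the dimension, and so does the bound obtained by discretization and sampling \cite{LMM}.
\end{itemize}

As far as we know, the limiting value has not been determined for such games. Random matrix games were analyzed by the replica method \cite{Berg}, and recently by Gaussian comparison \cite{Cosson}. Varga \cite{Varga} applied replica heuristics to a minimax over pure spin configurations, and \cite{Baskerville} counts critical points in a spin glass model of adversarial training. With a single player, the value is the ground state energy, which is given by the Parisi formula at zero temperature \cite{ChenSen}. The free energy of spherical models with several species is the subject of \cite{ChenMourrat}. It corresponds to players who all maximize the same function.

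In this paper we determine the value when two players have opposite interests. Theorem~\ref{thm:main} reduces the game to a deterministic game on the unit square, in which each player chooses the squared length of the barycenter of a mixed strategy. An optimal strategy spreads its mass around the barycenter in almost orthogonal directions. Corollary~\ref{cor:pure} says exactly when this cloud collapses to a point for both players. Theorem~\ref{thm:oracle} then addresses the two tasks from \cite{KV}.

The proof has two parts. First, the players are decoupled by applying Gordon's inequality from both sides, a device due to \cite{Stojnic,TOH} and extended to several matrices in \cite{Akhtiamov}. It applies here because mixing makes the game bilinear in the moments. Second, we solve the resulting spin glass problem over measures (Proposition~\ref{prop:one}). The lower bound uses Subag's orthogonal replicas on a band \cite{Subag}. The upper bound conditions on a critical point, as in \cite{HS}. Its main new ingredient is an affine majorant of the whole landscape (Lemma~\ref{lem:affine}).

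\section{Basic Notions}
The strategy set $X_i$ of player $i\in\{1,2\}$ is the unit sphere of $\R^{d_i}$. We let $d\to\infty$ with $d_i/d\to\alpha_i^2$, where $\alpha_i>0$. An event holds \emph{whp} if its probability tends to $1$. Fix $D\ge2$ and a polynomial $\xi(s,t)=\sum_{a,b=0}^Dc_{ab}s^at^b$ with $c_{ab}\ge0$. Player 1 maximizes and player 2 minimizes
\begin{equation}\label{eq:u}
u(x,y)=d^{-1/2}\sum_{a,b}\sqrt{c_{ab}}\,\ip{G_{ab}}{x^{\otimes a}\otimes y^{\otimes b}},
\end{equation}
where all entries of the tensors $G_{ab}$ are independent standard Gaussians. Thus $\E\,u(x,y)u(x',y')=\xi(\ip x{x'},\ip y{y'})/d$.

Let $M_i$ be the set of Borel probability measures on $X_i$, let $U(p,q)$ be the expected utility, and put $\val u=\max_p\min_qU(p,q)=\min_q\max_pU(p,q)$. In an \emph{$\eps$-equilibrium}, no player gains more than $\eps$ by deviating. The moments $\mu_a(p)=\int x^{\otimes a}\dd p$ satisfy
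$$\|\mu_a(p)\|^2=\iint\ip x{x'}^a\dd p(x)\dd p(x'),$$
with the convention $0^0=1$. The \emph{overlap} of $p$ is the inner product of two independent draws from $p$. Its mean is $\rho(p)=\|\mu_1(p)\|^2$, and its variance is denoted by $\Var(p)$.

Our formula holds under the following condition.
\begin{itemize}
\item[(C)] The polynomials $s\mapsto\sum_ac_{ab}s^a$ for $b\ge1$, and $t\mapsto\sum_bc_{ab}t^b$ for $a\ge1$, are convex on $[-1,1]$.
\end{itemize}
It is satisfied by the \emph{Kostlan ensembles} $\xi=(1+s+t)^D$ and $\xi=(1+s)^{D_1}(1+t)^{D_2}$. It also holds whenever no term with $a,b\ge1$ has an odd exponent greater than one.

A \emph{mixture} is a polynomial $f(z)=\sum_{a=0}^Df_az^a$ with $f_a\ge0$. Its \emph{Hamiltonian} on $\R^n$ is $H_f(x)=n^{-1/2}\sum_a\sqrt{f_a}\ip{G_a}{x^{\otimes a}}$, again with independent standard Gaussian tensors. A function on $[s,1)$ is \emph{admissible} if it is positive, concave and nonincreasing. For $0\le s<1$ and $v\ge0$, put
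\begin{equation}\label{eq:Q}
Q_f(s,v)=\inf_{\varphi\text{ admissible}}\frac12\Bigl[v\varphi(s)+\int_s^1\Bigl(f''\varphi+\frac1\varphi\Bigr)\Bigr],\qquad Q_f(1,v)=0.
\end{equation}

We use four known facts. Throughout, $K$ denotes constants that do not depend on the dimension.
\begin{itemize}
\item[(F1)] Whp, $u$ and $H_f$ are bounded by $K$ and $K$-Lipschitz on the unit balls; see \cite[Proposition 2.12]{HS}. Applied to each degree, this gives $\|H_f-H_g\|_\infty\le K\sum_a|\sqrt{f_a}-\sqrt{g_a}|$ when the same tensors are used. By Gaussian concentration, a functional of $H_f$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ deviates from its mean by a fixed amount with exponentially small probability.
\item[(F2)] In probability, $\max_{\|x\|=1}H_f(x)\to Q_f(0,f'(0))$. If $f''(1)\le f'(1)$, the limit equals $\sqrt{f'(1)}$ \cite[Theorem 1, Proposition 1]{ChenSen}.
\item[(F3)] Let $f'(0)=0$, $k\ge1$ and $\delta>0$. Whp there are unit vectors $z_1,\dots,z_k$ with $|\ip{z_i}{z_j}|\le\delta$ for $i\ne j$ and $H_f(z_i)\ge Q_f(0,0)-\delta$ \cite[Corollary 1.7, Remark 1.8]{HS}.
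\item[(F4)] Let $Z,A$ be continuous centered Gaussian processes on a product of two compact metric spaces. Assume $\E Z(p,q)Z(p',q')\ge\E A(p,q)A(p',q')$, with equality if $p=p'$. For every continuous deterministic $\Lambda$, the variable $\max_p\min_q(Z-\Lambda)$ is stochastically dominated by $\max_p\min_q(A-\Lambda)$. This is \cite[Theorem 1.1]{Gordon}, applied to finite nets.
\end{itemize}

We record three elementary properties of \eqref{eq:Q}. Suppose that a mixture $F$ has $F'(0)=(1-s)v$ and $F''(z)=(1-s)^2f''(s+(1-s)z)$. The substitution $\varphi(s+(1-s)z)=(1-s)\psi(z)$ gives
\begin{equation}\label{eq:scale}
Q_F(0,F'(0))=Q_f(s,v).
\end{equation}
Next, let $f''(s)>0$. Since $f''$ is nondecreasing on $[0,1]$, truncating $\varphi$ at the level $f''(s)^{-1/2}$ does not increase the functional in \eqref{eq:Q}. Hence
\begin{equation}\label{eq:trunc}
Q_f(s,v)\le Q_f(s,\tilde v)+\frac{v-\tilde v}{2\sqrt{f''(s)}}\qquad\text{for }v\ge\tilde v\ge0.
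\end{equation}
Finally, let $\varphi$ be admissible on $[r,1)$ with $\varphi(r)^2f'(r)=r$. Extending it by a constant to $[0,r]$ gives
\begin{equation}\label{eq:ext}
Q_f(0,f'(0))\le\sqrt{rf'(r)}+\frac12\int_r^1\Bigl(f''\varphi+\frac1\varphi\Bigr).
\end{equation}

\section{Mixed Strategies with a Short Barycenter}
This section concerns a single player, who maximizes $\int H_f\dd p$ over probability measures on the unit sphere subject to $\rho(p)\le\rho$. Define
\begin{gather}
E_f(r)=\sqrt{rf'(r)}+Q_f(r,0),\qquad I_f=\{r\in[0,1]\mid rf''(r)\le f'(r)\},\notag\\
P(\rho;f)=\max\{E_f(r)\mid r\in I_f,\ r\le\rho\}.\label{eq:P}
\end{gather}
The function $f'(r)-rf''(r)$ is nonincreasing, so $I_f$ is a closed interval containing $0$. By \eqref{eq:scale}, (F1) and (F2), the number $E_f(r)$ depends continuously on $(r,f)$. Hence $P(\cdot;f)$ is continuous. It does not depend on the constant term of $f$. We will show that $P(\rho;f)$ is the limiting optimum.

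\begin{lemma}\label{lem:chi}
Let $f''(0)>0$. For $0\le r<1$, the infimum defining $Q_f(r,0)$ has a unique minimizer $\varphi_r$. The function $\chi(r)=\varphi_r(r)$ extends continuously to $[0,1]$, and $0<\chi(r)\le f''(r)^{-1/2}$.
\end{lemma}
\begin{proof}
After an affine change of variable, we minimize
$$J_r(\psi)=\int_0^1\bigl(f''(r+(1-r)z)\psi(z)+1/\psi(z)\bigr)\dd z,$$
which is defined also for $r=1$. By truncation, we may restrict to concave nonincreasing functions $\psi\colon[0,1)\to[0,f''(0)^{-1/2}]$. They are equi-Lipschitz on each $[0,1-\delta]$, so they form a compact set under locally uniform convergence. On this set $J_r$ is lower semicontinuous by Fatou's lemma, and strictly convex where it is finite. The term that depends on $r$ is continuous in $r$, uniformly in $\psi$. So the minimizer exists, is unique, and is continuous in $r$. It is positive because $J_r$ is finite there, and truncation gives the upper bound. \qed
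\end{proof}

For $0<\rho<1$ and $|t|\le\sqrt\rho$, we write $s=t^2/\rho$ and
$$v_f(t)=f'(s)-\frac{f'(t)^2}{f'(\rho)},\qquad B_f(t)=\frac{tf'(t)}{\sqrt{\rho f'(\rho)}}+Q_f(s,v_f(t)).$$
The Cauchy--Schwarz inequality gives $v_f(t)\ge0$. Note that $B_f(\rho)=E_f(\rho)$. The next lemma uses the critical point count behind topological trivialization \cite{Fyodorov,BCNS}.

\begin{lemma}\label{lem:slice}
Let $f''(0)>0$, $0<\rho<1$ and $\rho f''(\rho)<f'(\rho)$. Let $m$ maximize $H=H_f$ on the sphere of radius $\sqrt\rho$. Fix $t\in[-\sqrt\rho,\sqrt\rho]$, $k\ge1$ and $\delta>0$. Then whp:
\begin{enumerate}
\item $\max\{H(x)\mid\|x\|=1,\ \ip xm=t\}$ is within $\delta$ of $B_f(t)$.
\item There are unit vectors $x_1,\dots,x_k$ with $\ip{x_i}m=\rho$ and $H(x_i)\ge E_f(\rho)-\delta$, such that $|\ip{x_i}{x_j}-\rho|\le\delta$ for $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g_1=\rho f'(\rho)$, $g_2=\rho^2f''(\rho)$ and $R(x)=\ip x{\nabla H(x)}$. For small $|\theta|$, the function $H+\theta R$ is the Hamiltonian of $\sum_a(1+\theta a)^2f_az^a$, and this mixture still satisfies the hypothesis. By (F2), its maximum on the sphere of radius $\sqrt\rho$ tends to $(\sum_aa(1+\theta a)^2f_a\rho^a)^{1/2}$. On that sphere, $\theta R(m)\le\max(H+\theta R)-\max H$ for both signs of $\theta$. Differentiating the limit at $\theta=0$, we get
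\begin{equation}\label{eq:radial}
R(m)\to\omega_*:=(g_1+g_2)/\sqrt{g_1}\qquad\text{in probability.}
\end{equation}

Now fix $e$ with $\|e\|^2=\rho$. Condition on $\nabla H(e)$ being parallel to $e$ and on $R(e)=\omega$. A unit vector with $\ip xe=t$ has the form $x=te/\rho+\sqrt{1-s}\,w$, where $w\perp e$ is a unit vector. We have $n\E H(x)\nabla H(e)=f'(t)x$. The tangential coordinates of $\nabla H(e)$ and the variable $R(e)$ are independent, with variances $f'(\rho)/n$ and $(g_1+g_2)/n$. Therefore, on this slice, $H$ has the constant conditional mean $\omega tf'(t)/(g_1+g_2)$ and the conditional covariance $F(\ip w{w'})/n$, where
$$F(z)=f(s+(1-s)z)-(1-s)\frac{f'(t)^2}{f'(\rho)}z-\frac{t^2f'(t)^2}{g_1+g_2}.$$
This is a mixture, since $F'(0)=(1-s)v_f(t)$ and $F(0)/n$ is the conditional variance of $H(te/\rho)$. For $t=\rho$ we have $F'(0)=0$.

Call $e$ \emph{bad} if one of the two assertions fails with $e$ in place of $m$. By (F1)--(F3) and \eqref{eq:scale}, there are $c,\eta_0>0$ such that, for large $n$ and $|\omega-\omega_*|\le\eta_0$, the conditional probability that $e$ is bad is at most $\exp(-cn)$.

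It remains to count bad critical points. Rescale the sphere to radius one. The spherical gradient then has covariance $g_1I/n$. Under the conditioning, the spherical Hessian is $\sqrt{g_2}\,W-\omega I$, where $W$ is a GOE matrix of order $n-1$ with off-diagonal variance $1/n$ \cite[Lemma 3.2]{BCNS}. Let $\Omega(z)$ be the integral of $\log|z-\cdot|$ against the semicircle law on $[-2,2]$. Locally uniformly in $z>2$,
$$\bigl(\E\det(z-W)^2\bigr)^{1/2}\le\exp(n\Omega(z)+o(n)).$$
To see this, bound $\log|z-\cdot|$ by $\log\max\{|z-\cdot|,(z-2)/2\}$. The sum of the latter function over the eigenvalues has mean $n\Omega(z)+o(n)$, and it is $O(1)$-Lipschitz in the underlying standard Gaussians.

Let $0<\eta\le\eta_0$. By the Kac--Rice formula \cite[Chapter 6]{AW} and the Cauchy--Schwarz inequality, the expected number of bad critical points $e$ with $|R(e)-\omega_*|\le\eta$ is at most $\exp(n\sup_{|\omega-\omega_*|\le\eta}\Theta(\omega)-cn/2+o(n))$, where
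$$\Theta(\omega)=\frac12+\frac12\log\frac{g_2}{g_1}+\Omega\Bigl(\frac\omega{\sqrt{g_2}}\Bigr)-\frac{\omega^2}{2(g_1+g_2)}.$$
With $\zeta=\sqrt{g_2/g_1}<1$, we have $\omega_*/\sqrt{g_2}=\zeta+1/\zeta$ and $\Omega(\zeta+1/\zeta)=\zeta^2/2-\log\zeta$. Thus $\Theta(\omega_*)=0$, and the expected number tends to zero for small $\eta$. Since $m$ is a critical point satisfying \eqref{eq:radial}, whp it is not bad. \qed
\end{proof}

The following deterministic inequality is the core of the argument.

\begin{lemma}\label{lem:affine}
Let $f''(0)>0$ and $0<\rho<1$. Put $L=\sqrt{\rho/f'(\rho)}$ and $\kappa=f''(\rho)$. Let $\varphi$ be admissible on $[\rho,1)$, and assume that $\ell=\varphi(\rho)$ satisfies $L\le\ell<\kappa^{-1/2}$. Define
$$T=\frac12\int_\rho^1\Bigl(f''\varphi+\frac1\varphi\Bigr),\qquad\lambda=\frac1L-\frac1\ell-\kappa(\ell-L).$$
Then $0\le\lambda\le1/L$, and $B_f(t)\le\rho/L+T+\lambda(t-\rho)$ for all $|t|\le\sqrt\rho$.
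\end{lemma}
\begin{proof}
Clearly $\lambda\le1/L$, and $\lambda=(\ell-L)(1/(L\ell)-\kappa)\ge0$. Put $\tau=t-\rho$ and $\Delta=f'(t)-f'(\rho)$. Since $f'(\rho)=\rho/L^2$,
\begin{equation}\label{eq:B}
B_f(t)=\frac tL+\frac{Lt\Delta}\rho+Q_f(s,v_f(t)),\qquad v_f(t)=f'(s)-f'(\rho)-2\Delta-\frac{L^2\Delta^2}\rho.
\end{equation}

\emph{Case 1: $|t|\le\rho$.} Here $s\le\rho$. Extend $\varphi$ by the constant $\ell$ to $[s,\rho]$ and insert it in \eqref{eq:Q}. Using $\rho-s=-2\tau-\tau^2/\rho$, we obtain
$$B_f(t)-\frac\rho L-T\le\tau\Bigl(\frac1L-\frac1\ell\Bigr)-(\ell-L)\Delta-\frac{(\ell L\Delta-\tau)^2}{2\rho\ell}.$$
As $f''\le\kappa$ on $[-\rho,\rho]$, we have $\Delta\ge\kappa\tau$. So the right-hand side is at most $\lambda\tau$.

\emph{Case 2: $t<-\rho$ and $\Delta>0$.} Here $s>\rho$ and $v_f(t)\le f'(s)-f'(\rho)$. For $s<1$ this gives $v_f(t)\varphi(s)\le\int_\rho^sf''\varphi$. Restricting $\varphi$ to $[s,1)$, we get $Q_f(s,v_f(t))\le T$, which is trivial for $s=1$. Hence $B_f(t)\le t/L+T\le\rho/L+T+\lambda\tau$, because $\tau<0$ and $\lambda\le1/L$.

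\emph{Case 3: all other $t$.} We compare $f$ with a mixture that has a weaker linear term. Let $g(z)=f(z)-(\rho/L^2-\rho/\ell^2)z$. Then $g'(\rho)=\rho/\ell^2>\rho\kappa$ and $g'(0)\ge g'(\rho)-\rho\kappa>0$. Thus $g$ is a mixture to which Lemma~\ref{lem:slice} applies. The maximum of $H_g$ on a slice cannot exceed its maximum on the sphere. By (F2) and \eqref{eq:ext},
\begin{equation}\label{eq:Bg}
B_g(t)\le Q_g(0,g'(0))\le\rho/\ell+T.
\end{equation}
We have $Q_g=Q_f$, and $B_g$, $v_g$ are given by \eqref{eq:B} with $\ell$ in place of $L$. In particular, $v_f(t)-v_g(t)=(\ell^2-L^2)\Delta^2/\rho$. Put $\bar\kappa=f''(|t|)\ge\kappa$. Since $t^2=\rho s$, the Cauchy--Schwarz inequality gives $\bar\kappa^2\le\kappa f''(s)$. Hence $(\ell+L)/(2\sqrt{f''(s)})\le1/\bar\kappa$. Now \eqref{eq:trunc} and \eqref{eq:Bg} yield
$$B_f(t)-\frac\rho L-T-\lambda\tau\le\frac{\ell-L}\rho\Bigl[\rho\kappa\tau-t\Delta+\frac{\Delta^2}{\bar\kappa}\Bigr].$$
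We check that the bracket is nonpositive. If $t>\rho$, then $\kappa\tau\le\Delta\le\bar\kappa\tau$, so $\rho\kappa\tau+\Delta^2/\bar\kappa\le\rho\Delta+\tau\Delta=t\Delta$. If $t<-\rho$ and $\Delta\le0$, then $|\Delta|\le\rho\kappa+|t|\bar\kappa\le|\tau|\bar\kappa$. Therefore
$$\Delta^2/\bar\kappa\le\rho\kappa|\Delta|/\bar\kappa+|t\Delta|\le-\rho\kappa\tau+t\Delta,$$
as required. \qed
\end{proof}

\begin{proposition}\label{prop:one}
Let $f$ be a mixture, $\rho\in[0,1]$ and $\delta>0$. Then whp:
\begin{enumerate}
\item Some $p$ satisfies $\int H_f\dd p\ge P(\rho;f)-\delta$ and $\|\mu_a(p)\|^2\le\rho^a+\delta$ for all $a\le D$.
\item Every $p$ with $\rho(p)\le\rho$ satisfies $\int H_f\dd p\le P(\rho;f)+\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Replace $f$ by $f+\eta(z+z^2)$ and let $\eta\downarrow0$. The intervals $I$ decrease to $I_f$ and the functions $E$ converge uniformly, so the values $P$ converge. By (F1), we may therefore assume $f'(0)>0$ and $f''(0)>0$.

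\emph{Item 1.} The interval $I_f$ has nonempty interior, on which $rf''(r)<f'(r)$. Choose an interior point $r$ close to a maximizer in \eqref{eq:P}. Apply the second assertion of Lemma~\ref{lem:slice} at $r$, with large $k$ and small tolerance. Under the uniform measure on $x_1,\dots,x_k$, the overlap is close to $r$ with probability at least $1-1/k$. This measure has the required properties.

\emph{Item 2.} By continuity of $P(\cdot;f)$, we may assume $\rho>0$. If $\rho=1\in I_f$, the claim is (F2), so we exclude this case. Put $L(r)=\sqrt{r/f'(r)}$. By Lemma~\ref{lem:chi}, the inequality $L(r)\le\chi(r)$ implies $r\in I_f$.

Suppose $L(\rho)\ge\chi(\rho)$. Since $L(0)=0<\chi(0)$, there is $r\in(0,\rho]$ with $L(r)=\chi(r)$. Then $r\in I_f$ and $r<1$. Inequality \eqref{eq:ext} for $\varphi_r$ gives $Q_f(0,f'(0))\le E_f(r)\le P(\rho;f)$, and (F2) proves the claim.

Suppose $L(\rho)<\chi(\rho)$. Then $\rho f''(\rho)<f'(\rho)$ and $\rho<1$. Apply Lemma~\ref{lem:affine} to $\varphi=\theta\varphi_\rho$, with $\theta<1$ so close to $1$ that $\ell\ge L(\rho)$ and $T\le Q_f(\rho,0)+\delta/2$. Use Lemma~\ref{lem:slice} for a fine finite grid of values $t$. Every unit vector is close to one of the corresponding slices, and $H_f$ is Lipschitz. So whp
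$$H_f(x)\le E_f(\rho)+\lambda(\ip xm-\rho)+\delta\qquad\text{for all unit vectors }x.$$
Integrate against $p$, and use $\ip{\mu_1(p)}m\le\rho$, $\lambda\ge0$ and $E_f(\rho)\le P(\rho;f)$. \qed
\end{proof}

In Item 1 we can achieve $\rho(p)\le\rho$ by moving mass at most $\sqrt\delta$ to the point $-\mu_1(p)/\|\mu_1(p)\|$. Consequently, $P(\rho;f)$ is the limit in probability of $\max\{\int H_f\dd p\mid\|\mu_1(p)\|\le\sqrt\rho\}$. This maximum is concave in $\sqrt\rho$. It is also convex in the multipliers $\sqrt{f_a}$, and its law is unchanged when their signs are flipped. Together with (F1), we obtain the following.

\begin{proposition}\label{prop:shape}
The function $P(\rho;f)$ is concave in $\sqrt\rho$. As a function of the vector $(\sqrt{f_a})_a$, it is convex, $K$-Lipschitz, and nondecreasing in each coordinate. In particular, it is jointly continuous.
\end{proposition}

\section{Main Results}
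We return to the game \eqref{eq:u}. Its limit will be the deterministic game on $[0,1]^2$ with utility
\begin{equation}\label{eq:Gamma}
\Gamma(\rho_1,\rho_2)=\alpha_1P\bigl(\rho_1;\xi(\cdot,\rho_2)\bigr)-\alpha_2P\bigl(\rho_2;\xi(\rho_1,\cdot)\bigr).
\end{equation}
First we bound the payoff guaranteed by an arbitrary mixed strategy, which may depend on $u$. For $p\in M_1$, define
\begin{align*}
\xi^p(z)&=\sum\nolimits_{a,b}c_{ab}\|\mu_a(p)\|^2z^b,\\
\Lambda(p)&=\min_{\rho_2\in[0,1]}\bigl[\alpha_1P(\rho(p);\xi(\cdot,\rho_2))-\alpha_2P(\rho_2;\xi^p)\bigr].
\end{align*}

\begin{lemma}\label{lem:gordon}
Let $\delta>0$. Whp, $\min_yU(p,y)\le\Lambda(p)+\delta$ for all $p\in M_1$.
\end{lemma}
\begin{proof}
Take further independent standard Gaussian tensors $g_{ab},h_{ab}$ and scalars $\gamma_{ab}$. For $\br,\bs\in[0,1]^{D+1}$, put
$$H_1^{\bs}(x)=\sum_{a,b}\sqrt{\frac{c_{ab}}d}\,s_b\ip{g_{ab}}{x^{\otimes a}},\qquad H_2^{\br}(y)=\sum_{a,b}\sqrt{\frac{c_{ab}}d}\,r_a\ip{h_{ab}}{y^{\otimes b}}.$$
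With $r_a=\|\mu_a(p)\|$ and $s_b=\|\mu_b(q)\|$, define
$$A(p,q)=\int H_1^{\bs}\dd p-\int H_2^{\br}\dd q,\qquad Z(p,q)=U(p,q)+\sum_{a,b}\sqrt{\frac{c_{ab}}d}\,\gamma_{ab}r_as_b.$$
The covariance of $Z$ minus the covariance of $A$ equals
$$\sum_{a,b}\frac{c_{ab}}d\bigl(r_ar_a'-\ip{\mu_a(p)}{\mu_a(p')}\bigr)\bigl(s_bs_b'-\ip{\mu_b(q)}{\mu_b(q')}\bigr).$$
This is nonnegative and vanishes for $p=p'$. Moreover, $\sup|Z-U|\to0$ in probability. By (F4), it suffices to prove that whp $\min_qA(p,q)\le\Lambda(p)+\delta/2$ for all $p$.

For fixed $\bs$, the function $H_1^{\bs}$ is $\sqrt{d_1/d}$ times a Hamiltonian with mixture $f_1^{\bs}(z)=\sum c_{ab}s_b^2z^a$. Likewise, $H_2^{\br}$ is $\sqrt{d_2/d}$ times a Hamiltonian with mixture $f_2^{\br}(z)=\sum c_{ab}r_a^2z^b$. Fix $\eta>0$ and apply Proposition~\ref{prop:one} on a fine finite grid of the parameters $\br,\bs,\rho$. By (F1) and continuity of $P$, the following statements hold whp.
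\begin{itemize}
\item For all $\bs$ and $p$, we have $\int H_1^{\bs}\dd p\le\alpha_1P(\rho(p);f_1^{\bs})+\eta$.
\item For all $\br$ and $\rho_2$, some $q$ satisfies $\int H_2^{\br}\dd q\ge\alpha_2P(\rho_2;f_2^{\br})-\eta$ and $\|\mu_b(q)\|^2\le\rho_2^b+\eta$ for every $b\le D$.
\end{itemize}
Given $p$, let $\br$ be its vector of moment norms, so that $f_2^{\br}=\xi^p$. Let $\rho_2$ attain $\Lambda(p)$, take $q$ as above, and let $\bs$ be its vector of moment norms. Then $f_1^{\bs}\le\xi(\cdot,\rho_2)+\eta\,\xi(\cdot,1)$ coefficientwise. Proposition~\ref{prop:shape} gives $A(p,q)\le\Lambda(p)+2\eta+K\sqrt\eta$. Choosing $\eta$ small completes the proof. \qed
\end{proof}

We can now solve the game.

\begin{theorem}\label{thm:main}
Assume {\rm(C)}.
\begin{enumerate}
\item The function $\Gamma$ has a saddle point $(\rho_1^*,\rho_2^*)$, and in probability
$$\val u\to V:=\max_{\rho_1\in[0,1]}\min_{\rho_2\in[0,1]}\Gamma(\rho_1,\rho_2).$$
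\item Let $c_{22}>0$. Then the saddle point is unique. Moreover, there is $c>0$ such that, for every $\delta>0$, whp all $p\in M_1$ and $q\in M_2$ satisfy
\begin{align*}
\min_yU(p,y)&\le V-c\iint\bigl(\ip x{x'}-\rho_1^*\bigr)^2\dd p\dd p+\delta,\\
\max_xU(x,q)&\ge V+c\iint\bigl(\ip y{y'}-\rho_2^*\bigr)^2\dd q\dd q-\delta.
\end{align*}
In particular, the overlap of every optimal strategy of player $i$ concentrates at $\rho_i^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} Put $w_b(z)=\sum_ac_{ab}z^a$. The coefficient of $z^b$ in $\xi^p$ is the expectation of $w_b$ at the overlap of $p$. For $b\ge1$, it is at least $w_b(\rho(p))$ by (C) and Jensen's inequality. By Proposition~\ref{prop:shape}, $\Lambda(p)\le\min_{\rho_2}\Gamma(\rho(p),\rho_2)$. Lemma~\ref{lem:gordon} now gives $\val u\le\max\min\Gamma+\delta$ whp.

The function $-u$, with the players exchanged, is again of the form \eqref{eq:u}. Hence also $\val u\ge\min\max\Gamma-\delta$ whp. Since $\max\min\Gamma\le\min\max\Gamma$ and $\delta$ is arbitrary, both numbers equal the limit of $\val u$. A saddle point exists because $\Gamma$ is continuous.

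\emph{Item 2.} We claim that there is $c_0>0$ such that
\begin{equation}\label{eq:gain}
P(\rho;f+\eta z^2)\ge P(\rho;f)+c_0\eta\qquad\text{if }\eta\ge0,\ f(1)+\eta\le\xi(1,1).
\end{equation}
Put $g=f+\eta z^2$. Then $I_g=I_f$ and $\sqrt{rg'(r)}-\sqrt{rf'(r)}\ge\eta r^2/K$. A near-minimizer $\varphi$ for $Q_g(r,0)$ has $\int_r^11/\varphi\le K$, so $\int_r^1\varphi\ge(1-r)^2/K$ by the Cauchy--Schwarz inequality. Using the same $\varphi$ for $f$ gives $Q_g(r,0)-Q_f(r,0)\ge\eta(1-r)^2/K$. Adding the two bounds proves \eqref{eq:gain}.

Each function $r\mapsto\sqrt{w_b(r^2)}$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. For $b=2$ it is strictly convex, since $c_{22}>0$. By Proposition~\ref{prop:shape} and \eqref{eq:gain}, the function $\Gamma(r^2,\rho_2)$ is strictly concave in $r\in[0,1]$. Symmetrically, $\Gamma(\rho_1,r^2)$ is strictly convex in $r$. So the saddle point is unique.

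We have $w_2''\ge0$ on $[-1,1]$ and $w_2''\ge2c_{22}$ on $[0,1]$. Hence the continuous function $\int_0^1(1-\theta)w_2''(\rho+\theta(z-\rho))\dd\theta$ has a positive minimum $c_1$ over $\rho\in[0,1]$ and $z\in[-1,1]$. By Taylor's formula, the coefficient of $z^2$ in $\xi^p$ is at least $w_2(\rho(p))+c_1\Var(p)$. Put $c_2=\alpha_2c_0c_1$. Lemma~\ref{lem:gordon} and \eqref{eq:gain} give
\begin{equation}\label{eq:var}
\min_yU(p,y)\le\Gamma(\rho(p),\rho_2^*)-c_2\Var(p)+o(1),
\end{equation}
where $o(1)$ tends to zero in probability, uniformly in $p$.

Let $p^*$ be optimal. The function $\Gamma(\cdot,\rho_2^*)$ attains its maximum $V$ only at $\rho_1^*$, so \eqref{eq:var} and Item 1 imply $\rho(p^*)\to\rho_1^*$. For any $p$, put $\bar p=(p+p^*)/2$. Keeping only the pairs drawn both from $p$ or both from $p^*$, we get
\begin{align*}
\Var(\bar p)&\ge\frac14\iint(\ip x{x'}-\rho(\bar p))^2\dd p\dd p+\frac14(\rho(p^*)-\rho(\bar p))^2\\
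&\ge\frac18\iint(\ip x{x'}-\rho(p^*))^2\dd p\dd p.
\end{align*}
On the other hand, $\min_yU(\bar p,y)\ge\frac12\min_yU(p,y)+\frac12\val u$. Inequality \eqref{eq:var} for $\bar p$ now proves the first assertion with $c=c_2/4$. The second one is symmetric. \qed
\end{proof}

The theorem tells us when the players have to randomize. Let $\xi_s,\xi_t,\xi_{ss},\xi_{st},\xi_{tt}$ be the partial derivatives of $\xi$ at $(1,1)$, and consider the inequalities
\begin{equation}\label{eq:pure}
\alpha_1\frac{(\sqrt{\xi_s}-\sqrt{\xi_{ss}})_+^2}{\sqrt{\xi_s}}\ge\alpha_2\frac{\xi_{st}}{\sqrt{\xi_t}},\qquad
\alpha_2\frac{(\sqrt{\xi_t}-\sqrt{\xi_{tt}})_+^2}{\sqrt{\xi_t}}\ge\alpha_1\frac{\xi_{st}}{\sqrt{\xi_s}}.
\end{equation}

\begin{corollary}\label{cor:pure}
Assume {\rm(C)} and $c_{22}>0$. If \eqref{eq:pure} holds, then for every $\eps>0$ whp there is a pure $\eps$-equilibrium. Otherwise $\rho_i^*<1$ for some $i$. In that case there is $c'>0$ such that, for every $\eps>0$, whp player $i$ uses at least $c'/\eps$ pure strategies in every $\eps$-equilibrium.
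\end{corollary}
\begin{proof}
If $\rho_1^*=\rho_2^*=1$, each optimal strategy is within Wasserstein distance $o(1)$ of a Dirac measure. Since $u$ is Lipschitz, there is a pure $\eps$-equilibrium. Let $\rho_i^*<1$. A strategy with $k$ atoms has overlap $1$ with probability at least $1/k$. If it is part of an $\eps$-equilibrium, it guarantees the value up to $2\eps$, and Theorem~\ref{thm:main} gives $c(1-\rho_i^*)^2/k\le3\eps$. It remains to show that $(1,1)$ is the saddle point exactly when \eqref{eq:pure} holds.

Put $f=\xi(\cdot,1)$. We claim that $P(\cdot;f)$ has left derivative $(\sqrt{\xi_s}-\sqrt{\xi_{ss}})_+^2/(2\sqrt{\xi_s})$ at $1$. If $\xi_{ss}>\xi_s$, then $P(\cdot;f)$ is constant near $1$. Otherwise $I_f=[0,1]$ and $P(1;f)=E_f(1)$. Pointwise minimization and a constant $\varphi$ give
$$\int_r^1\sqrt{f''}\le Q_f(r,0)\le\sqrt{(1-r)(f'(1)-f'(r))},$$
so $E_f$ has the stated left derivative. This settles the case $\xi_{ss}=\xi_s$, because $E_f(\rho)\le P(\rho;f)\le E_f(1)$. If $\xi_{ss}<\xi_s$, then $f'(r)>rf'(1)$ for $r<1$. The upper bound above and the Cauchy--Schwarz inequality then give $E_f(r)<E_f(1)$. So the maximizers in \eqref{eq:P} tend to $1$ with $\rho$, and the claim follows.

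If $\xi_{ss}\ge\xi_s$, the claim and \eqref{eq:gain} show that $1$ does not maximize $\Gamma(\cdot,1)$, and \eqref{eq:pure} fails too. The case $\xi_{tt}\ge\xi_t$ is symmetric. In the remaining case, (F2) gives $P(1;\xi(\rho_1,\cdot))=\sqrt{\partial_t\xi(\rho_1,1)}$ for $\rho_1$ near $1$. The first inequality in \eqref{eq:pure} thus says that $\Gamma(\cdot,1)$ has a nonnegative left derivative at $1$. By concavity in $\sqrt{\rho_1}$, this holds exactly when $1$ is a maximizer. The same argument applies to player 2. \qed
\end{proof}

\subsection{Strategy generation in high dimension}
Condition (C) is not needed in this subsection. A \emph{strategy generation method} starts from pure strategies $x^1,y^1$ chosen independently of the game. At step $j$ it selects mixed strategies $p^j,q^j$ supported on the strategies generated so far, using only these strategies and the utilities among them. It then adds a best response $x^{j+1}$ to $q^j$ and a best response $y^{j+1}$ to $p^j$. The multiple oracle algorithm \cite{KV} takes for $(p^j,q^j)$ an equilibrium of the current subgame.

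Algorithm~\ref{alg} is another such method, a version of the alternating scheme of Assos et al.\ \cite{Assos}. Line 2 is carried out by running multiplicative weights on $Y_1$ against best responses of player 2. For $|u|\le K$, this takes $O(\eps^{-2}\log(1+|Y_1|))$ oracle calls, and $q^i$ is the average of the responses \cite{Freund}. Line 4 is symmetric. Each of the numbers $a_i,b_i$ costs one more call.

\begin{algorithm}[t]
\caption{}\label{alg}
\textbf{Input}: Zero-sum game $u$, accuracy $\eps>0$, integer $k$, sets $Y_1=\{x^1\}$ and $Y_2=\emptyset$\\
\textbf{Output}: The pair $(\hat p^i,\hat q^j)$ with the largest $a_i$ and the smallest $b_j$
\begin{algorithmic}[1]
\FOR{$i=1,\dots,k$}
\STATE Find $\hat p^i,q^i$ with $\max_{x\in Y_1}U(x,q^i)\le a_i+\eps$, where $a_i=\min_{y\in X_2}U(\hat p^i,y)$
\STATE $Y_2=Y_2\cup\spt q^i$
\STATE Find $\hat q^i,p^i$ with $\min_{y\in Y_2}U(p^i,y)\ge b_i-\eps$, where $b_i=\max_{x\in X_1}U(x,\hat q^i)$
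\STATE $Y_1=Y_1\cup\spt p^i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on a variant of Chevet's inequality. Here $\|C\|$ is the operator norm.

\begin{lemma}\label{lem:chevet}
There is $K_0$, depending only on $\xi,\alpha_1,\alpha_2$, such that for every fixed real $k\times l$ matrix $C$, whp all $p_1,\dots,p_k\in M_1$ and $q_1,\dots,q_l\in M_2$ satisfy
$$\sum\nolimits_{i,j}C_{ij}U(p_i,q_j)\le K_0\sqrt{kl}\,\|C\|.$$
\end{lemma}
\begin{proof}
By linearity, it suffices to treat pure strategies and one term of \eqref{eq:u}. Up to the factor $\sqrt{c_{ab}/d}$, the sum is then $\ip G{XCY^\top}$, where $X$ and $Y$ have the unit columns $x_i^{\otimes a}$ and $y_j^{\otimes b}$. Cover the possible Gram matrices by balls of radius one in the operator norm, centered at Gram matrices. This splits the pairs $(X,Y)$ into a number of classes independent of $d$. In each class, $X^\top X\preceq R$ and $Y^\top Y\preceq S$ for fixed matrices with $\tr R\le2k$ and $\tr S\le2l$. Within a class,
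$$\|XCY^\top-X'CY'^\top\|_F^2\le2\|(X-X')CS^{1/2}\|_F^2+2\|(Y-Y')C^\top R^{1/2}\|_F^2.$$
By the Sudakov--Fernique inequality and (F1), the expected supremum of $d^{-1/2}\ip G{XCY^\top}$ over the class is at most
$$K\sum\nolimits_i\sqrt{(CSC^\top)_{ii}}+K\sum\nolimits_j\sqrt{(C^\top RC)_{jj}}\le2K\sqrt{2kl}\,\|C\|.$$
Gaussian concentration and a union bound over the classes finish the proof. \qed
\end{proof}

Our hard instances are defined as follows. Let $d_1=d_2=d$ and $\Phi(y)=((1,y)/\sqrt2)^{\otimes3}$. Let $F_1,F_2$ be independent matrices with independent $N(0,1/d)$ entries. Player $i$ maximizes the quartic polynomial $u_i$, where
\begin{equation}\label{eq:hard}
u_1(x,y)=\ip x{F_1\Phi(y)},\qquad u_2(x,y)=\ip y{F_2\Phi(x)}.
\end{equation}
Each of them has the law of a polynomial of the form \eqref{eq:u}.

\begin{theorem}\label{thm:oracle}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item A two-player game whose utilities are both of the form \eqref{eq:u}, with any dependence between them, whp has an $\eps$-equilibrium with supports of size $O(\eps^{-2})$.
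\item In the zero-sum game \eqref{eq:u}, Algorithm~\ref{alg} with $k=\lceil\exp(1+\pi K_0/\eps)\rceil$ whp returns a $3\eps$-equilibrium. It makes $\exp(O(1/\eps))$ oracle calls, independently of $d$.
\item There are absolute constants $\eps_0,c>0$ with the following property. For every strategy generation method applied to \eqref{eq:hard}, whp no $\eps_0$-equilibrium is supported on the strategies $x^j,y^j$ with $j\le cd$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} Consider the $k\times2^k$ matrices whose columns are $\pm\sigma/(k2^k)$, one for each $\sigma\in\{-1,1\}^k$. There are finitely many of them, and each has norm $2^{-k/2}/k$. By Lemma~\ref{lem:chevet}, whp each of the two utilities satisfies
$$\E_\sigma\max_y\Bigl|\frac1k\sum\nolimits_i\sigma_iu(x_i,y)\Bigr|\le\frac{K}{\sqrt k}\qquad\text{for all }x_1,\dots,x_k,$$
where $\sigma$ is uniform. Let $(p,q)$ be an equilibrium. By symmetrization, some empirical measure of $k$ draws from $p$ reproduces both expected utilities against every $y$ up to $4K/\sqrt k$. The same holds for $q$. The two empirical measures form an $O(k^{-1/2})$-equilibrium.

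\emph{Item 2.} Put $a=\max_ia_i$ and $b=\min_ib_i$. The output is a $(b-a)$-equilibrium. By construction, $U(p^i,q^j)\ge b-\eps$ for $i>j$, and $U(p^i,q^j)\le a+\eps$ for $i<j$. As in \cite{Kwapien}, we test this triangular pattern against the matrix $C_{ij}=1/(i-j)$ with zero diagonal. Hilbert's inequality says that $\|C\|\le\pi$. Lemma~\ref{lem:chevet} gives
$$(b-a-2\eps)\sum\nolimits_{i>j}\frac1{i-j}\le\pi K_0k.$$
The sum is at least $k(\log k-1)$, so $b-a\le3\eps$. The number $N$ of calls satisfies $N\le Kk\eps^{-2}\log(2+N)$, which gives the stated bound.

\emph{Item 3.} We combine Gaussian conditioning with the linear span argument familiar from first-order optimization. Let $J=\lfloor cd\rfloor$. Let $S_j$ be the span of $\Phi(y^1),\dots,\Phi(y^j)$, and let $S_j'$ be the span of $\Phi(x^1),\dots,\Phi(x^j)$. Write $\Phi(q)=\int\Phi\dd q$. Its constant coordinate shows that $\|\Phi(q)\|\ge8^{-1/2}$. The best response to $q$ is the normalization of $F_1\Phi(q)$.

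The run up to $x^{j+1},y^{j+1}$ depends on the game only through the restrictions of $F_1$ to $S_j$ and of $F_2$ to $S_j'$. Hence $F_1$ maps the successive Gram--Schmidt vectors of $S_J$ to independent $N(0,I/d)$ vectors. Fix a small $\delta>0$. For sufficiently small $c$, the standard bounds on the singular values of a Gaussian matrix show that whp the map $T(\theta,v)=\theta x^1+F_1v$ satisfies
\begin{equation}\label{eq:iso}
|\ip{Tz}{Tz'}-\ip z{z'}|\le\delta\|z\|\|z'\|\qquad\text{for all }z,z'\in\R\oplus S_J.
\end{equation}
The analogous statement holds for player 2.

Suppose that an $\eps_0$-equilibrium $(p,q)$ is supported on the first $J$ strategies. By \eqref{eq:iso}, $\|F_1\Phi(q)\|\ge1/4$. So the best response $x^*$ to $q$ satisfies $\int\|x-x^*\|^2\dd p\le8\eps_0$, and $q$ is concentrated in the same way. Choose $x\in\spt p$ and $y\in\spt q$ closest to the two best responses. Since $\Phi$ is Lipschitz, \eqref{eq:iso} gives
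$$\|x-F_1\Phi(y)\|+\|y-F_2\Phi(x)\|=O(\eta),\qquad\eta=\sqrt{\eps_0}+\delta.$$
Let $A_j$ be the squared norm of the projection of $x$ onto the span of $x^1,\dots,x^j$. Define $B_j$ likewise for $y$, with $A_0=B_0=0$. For $j<J$, a unit vector $w$ in the span of $x^1,\dots,x^{j+1}$ equals $T(\theta,v)$ with $v\in S_j$. By \eqref{eq:iso}, $\|v\|\le1+O(\delta)$ and $\ip wx\le\ip v{\Phi(y)}+O(\eta)$.

The space $S_j$ lies in $(\R\oplus\operatorname{span}\{y^1,\dots,y^j\})^{\otimes3}$, and the projection of $\Phi(y)$ onto the latter space has squared norm $((1+B_j)/2)^3$. Therefore
$$A_{j+1}\le((1+B_j)/2)^3+O(\eta),$$
and the same holds with $A$ and $B$ exchanged. Since $(3/4)^3<1/2$, induction gives $A_j,B_j\le1/2$ for all $j\le J$, provided that $\eta$ is small. But $x$ is one of $x^1,\dots,x^J$, so $A_J=1$, a contradiction. \qed
\end{proof}

\section{Examples}
We evaluate the formula for two ensembles, and then show that it can fail without (C).

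\begin{example}[Biquadratic Kostlan game]
Let $\xi=(1+s)^2(1+t)^2$. For a quadratic mixture, $I_f=[0,1]$ and $Q_f(r,0)=(1-r)\sqrt{f''}$. With the increasing function $e(\rho)=\sqrt{\rho(1+\rho)}+1-\rho$, we get
$$\Gamma(\rho_1,\rho_2)=\sqrt2\,\bigl[\alpha_1(1+\rho_2)e(\rho_1)-\alpha_2(1+\rho_1)e(\rho_2)\bigr].$$
For $\alpha_1=\alpha_2$, both coordinates of the saddle point maximize $e(\rho)/(1+\rho)=1+w-2w^2$, where $w=\sqrt{\rho/(1+\rho)}$. Hence $w=1/4$. Two independent draws from any optimal strategy thus have inner product tending to $1/15$.
\end{example}

\begin{example}[Transition to pure play]
Let $\xi=(h+s+t)^D$ with $D\ge4$, $h\ge1$ and $\alpha_1=\alpha_2$. With $\theta=\sqrt{(D-1)/(h+2)}$, condition \eqref{eq:pure} becomes $(1-\theta)_+\ge\theta$. So pure $\eps$-equilibria exist whp for every $\eps>0$ exactly when $h\ge4D-6$. The Kostlan case $h=1$ is below the threshold. There the smallest support size in an $\eps$-equilibrium lies between $\Omega(1/\eps)$ and $O(1/\eps^2)$, and the multiple oracle algorithm started from one strategy per player needs $\Omega(1/\eps)$ iterations.
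\end{example}

\begin{example}[Condition (C) cannot be dropped]\label{ex:odd}
Let $\xi=s+\beta^2s^3t$ and $\alpha_1=1$. By Proposition~\ref{prop:shape}, $\Gamma(\rho_1,1)\le\sqrt{\rho_1}+K\beta-\alpha_2\beta\rho_1^{3/2}$. Choosing $\beta>0$ small and then $\alpha_2$ large, we get $\max\min\Gamma<1/4$. Now put $e=G_{10}/\|G_{10}\|$. Let $p$ play $-e$ with probability $1/9$, and a uniform point of the slice $\ip xe=1/2$ otherwise. Then $\int\ip xe\dd p=1/3$ and $\int\ip xe^3\dd p=0$, so $\|\mu_3(p)\|=O(d^{-1/2})$. As $p$ is independent of $G_{31}$, it guarantees $1/3-o(1)$.
\end{example}

\section{Conclusions and Future Research}
Under (C), a high-dimensional random polynomial zero-sum game on spheres reduces to the game \eqref{eq:Gamma} on the unit square. Its saddle point gives the value and, when $c_{22}>0$, the overlaps of all optimal strategies and the threshold for pure play. For approximate equilibria of two-player games, the small supports observed in \cite{KV} persist in high dimension. They do not make a game easy to solve: the games \eqref{eq:hard} have approximate equilibria of bounded support, yet strategy generation needs linearly many steps to reach one.

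Several questions remain open. Example~\ref{ex:odd} shows that a different formula is needed without (C). Our proof of Proposition~\ref{prop:one} uses rotational invariance, so it does not cover cubes. The dimension-free bound in Theorem~\ref{thm:oracle} is proved for Algorithm~\ref{alg}, and we do not know whether the unmodified double oracle algorithm satisfies such a bound. Finally, the zero-sum network games tested in \cite{KV} are a natural candidate for a formula with more than two players.

\begin{thebibliography}{99}
\bibitem{Adam} Adam, L., Hor\v{c}\'ik, R., Kasl, T., Kroupa, T.: Double oracle algorithm for computing equilibria in continuous games. In: AAAI, pp. 5070--5077 (2021)
\bibitem{Akhtiamov} Akhtiamov, D., Bosch, D., Ghane, R., Varma, K.N., Hassibi, B.: A novel Gaussian min-max theorem and its applications. Preprint (2024)
\bibitem{Assos} Assos, A., Attias, I., Dagan, Y., Daskalakis, C., Fishelson, M.: Online learning and solving infinite games with an ERM oracle. In: COLT (2023)
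\bibitem{AW} Aza\"is, J.M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley (2009)
\bibitem{Baskerville} Baskerville, N.P., Keating, J.P., Mezzadri, F., Najnudel, J.: A spin glass model for the loss surfaces of generative adversarial networks. J. Stat. Phys. \textbf{186} (2022)
\bibitem{BCNS} Belius, D., \v{C}ern\'y, J., Nakajima, S., Schmidt, M.A.: Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. J. Stat. Phys. \textbf{186} (2022)
\bibitem{Berg} Berg, J., Engel, A.: Matrix games, mixed strategies, and statistical mechanics. Phys. Rev. Lett. \textbf{81} (1998)
\bibitem{ChenMourrat} Chen, H.B., Mourrat, J.C.: Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710 (2026)
\bibitem{ChenSen} Chen, W.K., Sen, A.: Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm. Math. Phys. \textbf{350}, 129--173 (2017)
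\bibitem{Cosson} Cosson, R., Massouli\'e, L.: The value of random zero-sum games. arXiv:2601.07759 (2026)
\bibitem{Freund} Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games Econom. Behav. \textbf{29}, 79--103 (1999)
\bibitem{Fyodorov} Fyodorov, Y.V.: High-dimensional random fields and random matrix theory. Markov Process. Related Fields \textbf{21} (2015)
\bibitem{Gordon} Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. \textbf{50}, 265--289 (1985)
\bibitem{HS} Huang, B., Sellke, M.: A constructive proof of the spherical Parisi formula. arXiv:2311.15495 (2023)
\bibitem{KV} Kroupa, T., Votroubek, T.: Multiple oracle algorithm to solve continuous games. arXiv:2109.04178 (2021)
\bibitem{Kwapien} Kwapie\'n, S., Pe{\l}czy\'nski, A.: The main triangle projection in matrix spaces and its applications. Studia Math. \textbf{34} (1970)
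\bibitem{Laraki} Laraki, R., Lasserre, J.B.: Semidefinite programming for min--max problems and games. Math. Program. \textbf{131}, 305--332 (2012)
\bibitem{LMM} Lipton, R.J., Markakis, E., Mehta, A.: Playing large games using simple strategies. In: ACM Conference on Electronic Commerce, pp. 36--41 (2003)
\bibitem{Parrilo} Parrilo, P.A.: Polynomial games and sum of squares optimization. In: IEEE Conference on Decision and Control, pp. 2855--2860 (2006)
\bibitem{Stein} Stein, N.D., Ozdaglar, A., Parrilo, P.A.: Separable and low-rank continuous games. Internat. J. Game Theory \textbf{37}, 475--504 (2008)
\bibitem{Stojnic} Stojnic, M.: A framework to characterize performance of LASSO algorithms. arXiv:1303.7291 (2013)
\bibitem{Subag} Subag, E.: Free energy landscapes in spherical spin glasses. arXiv:1804.10576 (2018)
\bibitem{TOH} Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: A precise analysis of the estimation error. In: COLT (2015)
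\bibitem{Varga} Varga, P.: Minimax games, spin glasses and the polynomial-time hierarchy of complexity classes. arXiv:cond-mat/9604030 (1996)
\end{thebibliography}
\end{document}
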